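\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Req}{R_{\rm e}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Cnew}{\mathcal{C}_{\rm new}}
\newcommand{\Ccap}{\mathcal{C}_{\rm cap}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\def\QED{\hfill$\Box$}

\begin{document}

\title{A Larger Rate-Equivocation Region for the Wire-Tap Channel with a Helper, Exact for All Deterministic Linear Channels of Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete memoryless wire-tap channel with a helping interferer is considered. The main result is a single-letter achievable rate-equivocation region for every such channel, built from correlated parity checks over finite Abelian groups. The region claimed by Marina, Yagi and Poor is shown to need an additional sum-rate constraint. The new region contains the corrected one, together with the results of Lai and El Gamal and of Tang et al. The inclusion can be strict: for each $k$ there is a binary-input channel on which the new region attains the positive secrecy capacity, while the $k$-letter extensions of the earlier regions give no equivocation. A converse shows that the new region is the capacity-equivocation region whenever both outputs are linear functions of the inputs over a finite field of characteristic two. The matrices are arbitrary, and each output may be erased with an arbitrary probability. The same holds for a class of noisy symmetric eavesdroppers whose output is erased at least as often as the receiver's. In odd characteristic the bounds meet under an explicit condition.
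\end{abstract}

\begin{IEEEkeywords}
Wire-tap channel, helping interferer, rate-equivocation region, secrecy capacity, group codes, linear deterministic channel.
\end{IEEEkeywords}

\section{Introduction}

This paper develops a coding scheme for a sender that transmits confidentially with the assistance of an independent interferer. The model adds a helper to the wire-tap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. Lai and El Gamal \cite{LE} let the helper send a dummy codeword that the receiver decodes. Tang et al.\ \cite{Tang} also allowed the receiver to leave this codeword undecoded. Marina, Yagi and Poor \cite{MYP} added a superposition layer, so that the region of \cite{CK} is recovered when the helper is silent. Later regions for the multiple access wire-tap channel \cite{YA,XWC} likewise use independently drawn codebooks.

For Gaussian channels, structured signals are known to do better \cite{HY,XU}. For the deterministic model with shift matrices \cite{ADT}, Fritschek and Wunder \cite{FW} gave bounds on the secrecy capacity that agree for some parameters. Chen and Geng \cite{CG} found the secure generalized degrees of freedom of the symmetric Gaussian channel.

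These results suggest looking for a structured region that applies to every discrete memoryless channel, and asking when it is optimal. Theorem~\ref{thm:main} gives such a region. It contains the results of \cite{LE} and \cite{Tang}, and that of \cite{MYP} once an error in it is corrected. Theorem~\ref{thm:lin} shows that it is the whole capacity-equivocation region for all deterministic linear channels of characteristic two, with or without erasures, and for a class of noisy eavesdroppers. Theorem~\ref{thm:sep} shows that no fixed multi-letter extension of the earlier regions can replace it.

Several ingredients are borrowed. The use of one linear code at two terminals is due to K\"orner and Marton \cite{KM}, and to Nazer and Gastpar \cite{NG} for channels. Aligning the sender's randomization with the helper's signal at the receiver is the idea of blind cooperative jamming \cite{XUblind}. We obtain codes by conditioning on bin indices, as in \cite{YAG}. Our entropy lemma is a leftover hashing argument \cite{BBCM} in which collisions are sorted by subgroup, much as error events are sorted in \cite{KP,Lim}. The converse extends the accounting of the helper's entropy in \cite{XU,FW,CG} to general matrices and to equivocation.

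Section~\ref{sec:prelim} recalls the model and the earlier regions. The new region is stated in Section~\ref{sec:new}, and its optimality for linear channels is the subject of Section~\ref{sec:lin}. Section~\ref{sec:note} is a note on multi-letter extensions, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Channel Model}

The channel $P(y,z|x_1,x_2)$ is memoryless and has finite alphabets. Using private randomness, the sender maps a uniform message $W_1\in\{1,\dots,M_1\}$ to $X_1^N$. The helper transmits a random sequence $X_2^N$ that is independent of $(W_1,X_1^N)$. The receiver estimates $W_1$ from $Y^N$, and the eavesdropper observes $Z^N$. Logarithms are to base 2 unless stated otherwise, and $[x]^+=\max\{x,0\}$.

\begin{definition}
A pair $(R_1,\Req)$ with $0\le \Req\le R_1$ is \emph{achievable} if, for each $\delta>0$ and all large $N$, some code has average error probability at most $\delta$ and satisfies
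\[
\Big|\frac1N\log M_1-R_1\Big|\le\delta,\qquad \frac1N H(W_1|Z^N)\ge \Req-\delta .
\]
The achievable pairs form the \emph{capacity-equivocation region} $\Ccap$. The \emph{secrecy capacity} $C_s$ is the largest $R$ with $(R,R)\in\Ccap$.
\end{definition}

The set $\Ccap$ is closed, and it is convex by time-sharing. We write
\[
\Delta(u,v)=\{(R_1,\Req):\ 0\le \Req\le R_1\le u,\ \Req\le [v]^+\}.
\]

\subsection{Previously Known Regions}

We use the following theorem of \cite{CK}. For a discrete memoryless wire-tap channel without a helper, and any Markov chain $Q\to U\to X_1\to(Y,Z)$, all pairs in
\begin{equation}\label{eq:CK}
\Delta\big(I(U;Y),\ I(U;Y|Q)-I(U;Z|Q)\big)
\end{equation}
are achievable.

For the channel with a helper, fix $P_{Q_1U_1}P_{X_1|U_1}P_{U_2X_2}$ and put
\[
R_1'=I(U_1;Y|U_2Q_1),\qquad R_2'=\min\{I(U_2;Y|Q_1),\,I(U_2;Z|U_1)\}.
\]
Theorem 1 of \cite{MYP} asserts the achievability of the set $\mathcal C_A$ of pairs with $0\le\Req\le R_1$ and
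\begin{align}
R_1&\le R_1'+\min\{I(Q_1;Y|U_2),\,I(Q_1;Z|U_2)\},\label{eq:A1}\\
\Req&\le R_1'+R_2'-\min\{I(U_1;Z|U_2Q_1)+I(U_2;Y|Q_1),\ I(U_1U_2;Z|Q_1)\}.\label{eq:A2}
\end{align}
A constant $Q_1$ gives the region of \cite{LE}. Section IV of \cite{MYP} adds the set
\[
\mathcal C_B=\Delta\big(I(U_1;Y),\ I(U_1;Y|Q_1)-I(U_1;Z|Q_1)\big).
\]
For a dummy rate $R_2\ge0$, an output $O\in\{Y,Z\}$ and a conditioning variable $F$, define
\begin{equation}\label{eq:J}
J(O|F)=\max\Big\{I(U_1;O|F),\ \min\{I(U_1;O|U_2F),\ I(U_1U_2;O|F)-R_2\}\Big\},
\end{equation}
and write $J(O)$ when $F$ is constant. The secrecy rate of \cite[Corollary 1]{Tang} is the supremum of $J(Y)-J(Z)$ over the distributions and $R_2$.

The set $\mathcal C_A$ has to be corrected before any comparison is made.

\begin{proposition}\label{prop:false}
There is a channel for which $\mathcal C_A\not\subseteq\Ccap$.
\end{proposition}

{\it Proof:} Let $X_1=(X',X'')\in\FF_2^2$, $X_2\in\FF_2$, $Y=(X'+X_2,X'')$ and $Z=(X',X''+X_2)$. Take uniform inputs, $Q_1=X'$, $U_1=X_1$ and $U_2=X_2$. Then $R_1'=R_2'=1$, and the right sides of (\ref{eq:A1}) and (\ref{eq:A2}) equal 2 and 1. Thus $(2,1)\in\mathcal C_A$.

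On the other hand, $Y$ is a function of $(Z,X_2)$. Every code therefore satisfies
\begin{align*}
I(W_1;Y^N)&\le I(X_1^N;Y^N)\le 2N-H(X_2^N),\\
H(W_1|Z^N)&\le H(Y^N|Z^N)+H(W_1|Y^N)\le H(X_2^N)+H(W_1|Y^N).
\end{align*}
Adding these and applying Fano's inequality gives $R_1+\Req\le2$. \QED

The reliability analysis in \cite[Appendix A]{MYP} bounds the rate of the $Q_1$ layer by $I(Q_1;Y)$, although the codebook may use a rate up to $I(Q_1;Y|X_2)$. The omitted decoding condition is
\begin{equation}\label{eq:missing}
R_1+R_2'\le I(U_1U_2;Y).
\end{equation}
Let $\mathcal C_A^\circ$ be the part of $\mathcal C_A$ that satisfies (\ref{eq:missing}). For constant $Q_1$ the condition is automatic, so \cite{LE} is not affected.

\section{An Enlarged Rate-Equivocation Region}\label{sec:new}

Let $G_1$ and $G_2$ be finite Abelian groups, and let $G=G_1\times G_2$. Choose auxiliary variables $V=(V_1,V_2)\in G$ and a finite-valued $T$, with joint distribution
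\begin{equation}\label{eq:pmf}
P_T\,P_{V_1X_1|T}\,P_{V_2X_2|T}\,P_{YZ|X_1X_2}.
\end{equation}
The channel itself need not have any algebraic structure.

\begin{definition}
A \emph{check family} consists of a rate $r\ge0$, a finite Abelian group $\Gamma$, and a subgroup $\mathcal H$ of $\Hom(G_2,\Gamma)\times\Hom(G_1,\Gamma)^3$. For a subgroup $L\le G$ and a \emph{level} $j\in\{0,1,2\}$, let $\mathcal H_j(L)$ be the subgroup of $\Gamma^{j+2}$ generated by
\[
\big(\psi(v_2),\phi_0(v_1),\dots,\phi_j(v_1)\big),\qquad (\psi,\phi_0,\phi_1,\phi_2)\in\mathcal H,\quad (v_1,v_2)\in L .
\]
\end{definition}

On a block of length $n$, a family supplies $\lfloor nr\rfloor$ parity checks whose coefficients are drawn from $\mathcal H$. The syndromes formed with $\psi$ and $\phi_0$ are fixed in advance, and they define the codebooks of the helper and the sender. The syndromes formed with $\phi_1$ and $\phi_2$ play the roles of $Q$ and $U$ in (\ref{eq:CK}). The subgroup $\mathcal H$ specifies how the checks of the two terminals are tied together.

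Fix a finite list of check families. For $O\in\{\emptyset,Y,Z\}$, where $\emptyset$ denotes a constant, define
\begin{align}
c_j(L)&=\sum_{\text{families}} r\log|\mathcal H_j(L)|,\nonumber\\
h_j(O)&=\min_{L\le G}\big\{H(V+L\,|\,O,T)+c_j(L)\big\},\label{eq:h}\\
I_j(O)&=h_j(\emptyset)-h_j(O).\nonumber
\end{align}
Here $V+L$ is the coset of $L$ that contains $V$. Let $\Cnew$ be the closed convex hull of the union of the sets
\begin{equation}\label{eq:new}
\Delta\Big(I_2(Y)-I_0(Y),\ \big(I_2(Y)-I_1(Y)\big)-\big(I_2(Z)-I_1(Z)\big)\Big)
\end{equation}
over all groups, all distributions (\ref{eq:pmf}) and all lists of families.

\begin{theorem}\label{thm:main}
For every discrete memoryless wire-tap channel with a helping interferer, $\Cnew\subseteq\Ccap$.
\end{theorem}

{\it Proof:} See Appendix~\ref{app:main}. \QED

Independent codebooks arise from families that act on one terminal only.

\begin{corollary}\label{cor:iid}
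For every $P_TP_{Q_1U_1|T}P_{X_1|U_1T}P_{U_2X_2|T}$ and every $R_2\ge0$, the region $\Cnew$ contains
\begin{equation}\label{eq:iid}
\Delta\big(J(Y|T),\ J(Y|Q_1T)-J(Z|Q_1T)\big).
\end{equation}
\end{corollary}

{\it Proof:} See Appendix~\ref{app:cor}. \QED

This special case already covers the earlier results, with $T$ constant. A constant $Q_1$ gives the rate of \cite{Tang}, and a large $R_2$ gives $\mathcal C_B$. To obtain $\mathcal C_A^\circ$, take $R_2=R_2'$. The two terms in the definition of $R_2'$ imply, respectively,
\[
J(Y|Q_1)=R_1',\qquad J(Z|Q_1)=\min\{I(U_1;Z|U_2Q_1),\ I(U_1U_2;Z|Q_1)-R_2'\}.
\]
Since $R_2'\le I(U_2;Y|Q_1)$, it follows that
\begin{equation}\label{eq:dom}
\text{right side of (\ref{eq:A2})}\ \le\ J(Y|Q_1)-J(Z|Q_1).
\end{equation}
Moreover, (\ref{eq:A1}) implies $R_1\le I(U_1;Y|U_2)$, which together with (\ref{eq:missing}) gives $R_1\le J(Y)$. Hence $\mathcal C_A^\circ\subseteq\Cnew$.

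\section{The Capacity-Equivocation Region of Linear Channels}\label{sec:lin}

In this section, and in Appendices~\ref{app:ach} and~\ref{app:conv}, the input alphabets $\mathcal X_1$ and $\mathcal X_2$ are vector spaces over a prime field $\FF_p$, and logarithms are to base $p$. This includes channels over any finite field of characteristic $p$.

Let $A_1$ and $A_2$ be linear maps into a common space $\mathcal S$, and put $S_t=A_tX_t$. The receiver observes $S_1+S_2$ with probability $\alpha$, and an erasure symbol otherwise. The eavesdropper observes $Z_0$ with probability $\beta$, and an erasure symbol otherwise. Here $Z_0$ is the output of a channel with input $X=(X_1,X_2)$, and the erasures are independent of $(X,Z_0)$.

\begin{definition}\label{def:reg}
The channel from $X$ to $Z_0$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(i)] For each $u\in\mathcal X_1\times\mathcal X_2$ there is a permutation $\pi_u$ of the outputs with $P(\pi_u(z)|x+u)=P(z|x)$ for all $x$ and $z$.
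\item[(ii)] There is a subspace $K_2\le\mathcal X_2$ such that, for uniform $X$, the distribution of $X_2$ given any value of $Z_0$ is uniform on a coset of $K_2$.
\end{itemize}
\end{definition}

Every linear channel $Z_0=B_1X_1+B_2X_2$ is regular, with $K_2=B_2^{-1}(\im B_1)$. It remains regular when independent noise with any distribution on $\im B_1$ is added, because a uniform $B_1X_1$ absorbs that noise. Fading is another example: $Z_0=(B_1,B_2,B_1X_1+B_2X_2)$ is regular, with $K_2=\mathcal X_2$, if the matrices are random, independent of $X$, and always satisfy $\im B_2\subseteq\im B_1$.

For a regular channel put
\[
\Omega=A_2K_2,\quad \omega=\dim\Omega,\quad a=\dim\im A_1,\quad b=\dim(\im A_1+\im A_2),
\]
and let $\gamma=\min\{\alpha,\beta\}$ and $\bar\gamma=\alpha-\gamma$. Let $\tilde S$ be the coset $S_1+\Omega$. With $X$ uniform, define
\begin{align*}
d&=\gamma H(S_1|S_2Z_0)+\bar\gamma a, & m_0&=\gamma H(S_1|Z_0)+\bar\gamma a,\\
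\sigma&=\gamma\big(\omega+H(\tilde S|Z_0)\big)+\bar\gamma b, & m_\lambda&=\gamma H(S_1+\lambda S_2|Z_0)+\bar\gamma b\quad(\lambda\in\FF_p\setminus\{0\}),\\
\tau&=\gamma\dim(\im A_1+\Omega)+\bar\gamma b, & m_\infty&=\gamma\big(\omega+H(\tilde S|S_2Z_0)\big)+\bar\gamma b .
\end{align*}
When $Z_0$ is linear, each of these entropies is a difference of matrix ranks. For $\Lambda\subseteq\FF_p\cup\{\infty\}$, let $\mathcal P(\Lambda)$ be the polygon given by
\begin{equation}\label{eq:poly}
\begin{gathered}
0\le\Req\le R_1\le\alpha a,\qquad \Req\le m_\lambda\quad(\lambda\in\Lambda),\\
2\Req\le\sigma+d,\qquad R_1+\Req\le\tau+d .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:lin}
Assume either that $Z_0=B_1X_1+B_2X_2$, or that the channel to $Z_0$ is regular and $\beta\le\alpha$. Then
\[
\mathcal P(\FF_p\cup\{\infty\})\ \subseteq\ \Cnew\ \subseteq\ \Ccap\ \subseteq\ \mathcal P(\{0,1,\infty\}).
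\]
For $p=2$ the four regions coincide, and
\begin{equation}\label{eq:Cs}
C_s=\min\Big\{m_0,\ m_1,\ m_\infty,\ \frac{\sigma+d}{2}\Big\}.
\end{equation}
The same conclusions hold for odd $p$ if no $m_\lambda$ is smaller than the right side of (\ref{eq:Cs}).
\end{theorem}

{\it Proof:} The three inclusions are proved in Appendices~\ref{app:ach}, \ref{app:main} and~\ref{app:conv}, in that order. For $p=2$ the two index sets are equal. For odd $p$ the stated condition makes the extra constraints redundant. Finally, (\ref{eq:Cs}) follows from (\ref{eq:poly}) because $m_0\le\alpha a$ and $\sigma\le\tau$. \QED

In the optimal scheme the message is a syndrome of $S_1^n$, and the same syndrome of $S_2^n$ is fixed. The receiver can therefore read the message from the sum without decoding either input.

As an application, consider the model of \cite{ADT}. Here $X_t\in\FF_2^q$, $D$ is the down-shift matrix, and
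\[
Y=D^{q-n_1}X_1+D^{q-n_2}X_2,\qquad Z=D^{q-k_1}X_1+D^{q-k_2}X_2 .
\]

\begin{corollary}\label{cor:adt}
Let $k=\min\{k_1,k_2\}$, $u=[n_1-k_1+k]^+$, $v=[n_2-k_2+k]^+$ and $d=[u-\min\{k,v\}]^+$. If $u=v$, then $C_s=d$. Otherwise
\[
C_s=\min\Big\{u,\ \max\{d,v\},\ \frac{\max\{u,v\}+d}{2}\Big\}.
\]
\end{corollary}

{\it Proof:} By linearity we may condition on $Z=0$. Then the top $k_t-k$ bits of $X_t$ vanish, the next $k$ bits of the two inputs agree, and all other bits are free. The lowest levels of $S_1$ and $S_2$ carry, respectively, the first $u$ and the first $v$ bits that follow the vanishing ones. Counting free bits gives the stated $d$, and
\[
\omega=v,\qquad m_0=u,\qquad \sigma=\max\{u,v\},\qquad m_\infty=v+[u-v-\min\{k,v\}]^+=\max\{d,v\}.
\]
If $u=v$, the common bits cancel in $S_1+S_2$, and $m_1=d$. If $u\ne v$, the sum is a unit triangular function of the bits of the longer signal, and $m_1=\max\{u,v\}$. Now apply (\ref{eq:Cs}). \QED

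This closes the gap left in \cite{FW} for this model. For $(n_1,n_2,k_1,k_2)=(4,3,4,4)$, for instance, the scheme there achieves 2 bits, while the capacity equals their upper bound of $5/2$. For $n_1=k_2\ne n_2=k_1$, the formula has the same form as the Gaussian curve of \cite{CG}.

\section{A Note on Multi-Letter Extensions of the Known Regions}\label{sec:note}

An achievable region can be applied to blocks of $k$ channel uses, with the rates divided by $k$. One may ask whether this alone would account for the gain of Theorem~\ref{thm:main}. The following family shows that no fixed $k$ does.

Let $X_1,X_2\in\FF_2$ and $0<\varepsilon\le\frac12$. The receiver observes $X_1+X_2$ with probability $\frac12+\varepsilon$, and an erasure otherwise. The eavesdropper observes $X_1+X_2$, $X_1$ or $X_2$, with probabilities $\frac12$, $\frac14$ and $\frac14$, and is told which one it has observed.

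\begin{theorem}\label{thm:sep}
For this channel $C_s=\varepsilon$ and $(\varepsilon,\varepsilon)\in\Cnew$. If $k4^k\varepsilon\le1$, then every pair in the $k$-letter extensions of $\mathcal C_A$, $\mathcal C_B$ and (\ref{eq:iid}) has $\Req=0$, for all choices of the auxiliary variables.
\end{theorem}

{\it Proof:} See Appendix~\ref{app:sep}. \QED

With $\varepsilon=\frac14$, the regions of \cite{LE,Tang,MYP} give no secrecy, even if (\ref{eq:missing}) is ignored. The new region gives the secrecy capacity of a quarter of a bit. The multiple access regions of \cite{YA,XWC} also give no secrecy here, because they bound the total secret rate by one of the differences that Appendix~\ref{app:sep} shows to be nonpositive.

\section{Conclusion}\label{sec:concl}

Correlated parity checks give an achievable region for every discrete memoryless wire-tap channel with a helper. This region contains the corrected region of \cite{MYP}, and it can give positive secrecy where the earlier regions give none. It is optimal for all deterministic linear channels of characteristic two, and for the erased and noisy versions in Theorem~\ref{thm:lin}. We do not claim optimality for general channels, and we give no bound on the sizes of the auxiliary groups. In odd characteristic some linear channels remain open, for example $Y=X_1+X_2$, $Z=X_1-X_2$ over $\FF_3$.

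\appendices

\section{Achievability of the Enlarged Region}\label{app:main}

\subsection{Generation of the Checks}

Draw $n$ independent copies of the variables in (\ref{eq:pmf}). Independently of these, draw $\lfloor nr\rfloor$ independent checks for each family. A check consists of $n$ independent uniform elements $(\psi_i,\phi_{0i},\phi_{1i},\phi_{2i})$ of $\mathcal H$, and its syndrome at level $j$ is
\[
\sum_{i=1}^n\big(\psi_i(V_{2i}),\phi_{0i}(V_{1i}),\dots,\phi_{ji}(V_{1i})\big).
\]
Let $\Theta$ denote all the checks, and let $\Sigma_j$ denote all their syndromes at level $j$. Then $\Sigma_0$ is a function of $\Sigma_1$, which is a function of $\Sigma_2$.

\subsection{Entropy of the Syndromes}

\begin{lemma}\label{lem:ent}
For $O\in\{\emptyset,Y,Z\}$ and each $j$, we have $\frac1nH(\Sigma_j|O^nT^n\Theta)\to h_j(O)$ as $n\to\infty$.
\end{lemma}

{\it Proof:} Absorb $T$ into $O$. For any $L\le G$, the checks and the cosets $V_i+L$ confine each syndrome to one coset of $\mathcal H_j(L)$. Hence
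\[
H(\Sigma_j|O^n\Theta)\le nH(V+L|O)+nc_j(L),
\]
which is the upper bound.

For the lower bound, fix $v^n,\hat v^n\in G^n$, and let $L$ be the subgroup generated by the differences $\hat v_i-v_i$. For one check, the difference of the two syndromes is the image of a uniform element of $\mathcal H^n$ under a homomorphism onto $\mathcal H_j(L)$. It is therefore uniform on that group. Since the checks are independent,
\begin{equation}\label{eq:coll}
\Pr\{\Sigma_j(\hat v^n)=\Sigma_j(v^n)\}=\prod_{\text{families}}|\mathcal H_j(L)|^{-\lfloor nr\rfloor}\le\kappa\,2^{-nc_j(L)},
\end{equation}
where $\kappa=\prod|\Gamma|^4$ does not depend on $n$.

Fix $\delta>0$, and let $\mathcal A$ be the set of $(v^n,o^n)$ such that
\[
\Pr\{V^n\in v^n+L^n\,|\,O^n=o^n\}\le2^{-n(H(V+L|O)-\delta)}\quad\text{for all }L\le G.
\]
There are finitely many subgroups, so $\Pr(\mathcal A)\to1$ by the law of large numbers. Put
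\[
q_\Theta(v^n,o^n)=\sum_{\hat v^n}P(\hat v^n|o^n)\,\mathbf 1\{\Sigma_j(\hat v^n)=\Sigma_j(v^n)\}.
\]
Sort the sequences $\hat v^n$ by the subgroup $L$ that their differences from $v^n$ generate. For $(v^n,o^n)\in\mathcal A$, (\ref{eq:coll}) gives
\[
\mathbb E_\Theta\, q_\Theta(v^n,o^n)\le\kappa\sum_{L\le G}2^{-n(H(V+L|O)+c_j(L)-\delta)}\le\kappa'\,2^{-n(h_j(O)-\delta)},
\]
with $\kappa'$ independent of $n$. Now $H(\Sigma_j|O^n\Theta)=\mathbb E[-\log q_\Theta(V^n,O^n)]$, and the integrand is nonnegative. Restricting to $\mathcal A$ and applying Jensen's inequality in $\Theta$ yields
\[
H(\Sigma_j|O^n\Theta)\ge\Pr(\mathcal A)\big(n(h_j(O)-\delta)-\log\kappa'\big).
\]
Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. \QED

The lemma implies $\frac1nI(\Sigma_j;O^n|T^n\Theta)\to I_j(O)$. Let $C=(\Theta,T^n,\Sigma_0)$. Because the syndromes are nested, the chain rule gives
\begin{equation}\label{eq:limits}
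\frac1nI(\Sigma_2;O^n|C)\to I_2(O)-I_0(O),\qquad \frac1nI(\Sigma_2;O^n|\Sigma_1C)\to I_2(O)-I_1(O).
\end{equation}

\subsection{Coding}

Given $(\Theta,T^n)$, the pairs $(V_1^n,X_1^n)$ and $(V_2^n,X_2^n)$ are independent, and $\Sigma_0$ consists of one function of each pair. The pairs therefore remain independent given $C=c$. Under this conditioning, $\Sigma_1$ and $\Sigma_2$ are functions of $V_1^n$.

Fix $c$. In every block of length $n$, let the helper draw its input afresh from $P_{X_2^n|C=c}$. The sender then faces a memoryless wire-tap channel on blocks, and $\Sigma_1\to\Sigma_2\to X_1^n\to(Y^n,Z^n)$ is a Markov chain for it. By (\ref{eq:CK}), $\Delta(u_c,v_c)\subseteq\Ccap$, where
\[
u_c=\frac1nI(\Sigma_2;Y^n|C=c),\qquad v_c=\frac1n\big[I(\Sigma_2;Y^n|\Sigma_1,C=c)-I(\Sigma_2;Z^n|\Sigma_1,C=c)\big]^+ .
\]
The value $c$ is part of the code design, so no common randomness is used.

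We have $0\le v_c\le u_c$. For such parameters $\Delta(u,v)$ is the convex hull of $(0,0)$, $(u,0)$, $(u,v)$ and $(v,v)$, each of which is linear in $(u,v)$. Convexity of $\Ccap$ thus gives $\Delta(\mathbb Eu_C,\mathbb Ev_C)\subseteq\Ccap$. Removing the positive part can only decrease $\mathbb Ev_C$. By (\ref{eq:limits}) and the closedness of $\Ccap$, the set (\ref{eq:new}) lies in $\Ccap$, and hence so does $\Cnew$. \QED

\section{Proof of Corollary~\ref{cor:iid}}\label{app:cor}

Here and below, any map of a family that is not mentioned is zero. Label the values of $Q_1$, $U_1$ and $U_2$ by vectors in $\FF_2^l$, and set $V_1=(Q_1,U_1)$ and $V_2=U_2$. Use three families with $\Gamma=\FF_2$:
\begin{itemize}
\item $\psi$ ranges over the linear functionals of $U_2$, at rate $r=[H(U_2|T)-R_2]^+$;
\item $\phi_1$ ranges over the linear functionals of $Q_1$, at rate $3l$;
\item $\phi_2$ ranges over the linear functionals of $(Q_1,U_1)$, at rate $3l$.
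\end{itemize}

Let $F_0=\emptyset$, $F_1=Q_1$ and $F_2=(Q_1,U_1)$. The choice $L=\{0\}$ in (\ref{eq:h}) gives at most $3l$, so at level $j$ we may assume that $F_j$ vanishes on $L$. Then $c_j(L)=0$ if $U_2$ also vanishes on $L$, and $c_j(L)=r$ otherwise. In each case the largest subgroup is best, so
\[
h_j(O)=H(F_j|OT)+\min\{r,\,H(U_2|F_jOT)\}.
\]
Since $U_2$ and $F_j$ are independent given $T$,
\[
I_j(O)=I(F_j;O|T)+[I(U_2;O|F_jT)-R_2]^+ .
\]
For $j\in\{0,1\}$ the same independence gives $I(U_2;O|F_jT)\le I(U_2;O|F_2T)$. As $R_2$ lies below, between or above these two numbers, $I_2(O)-I_j(O)$ equals
\[
I(U_1;O|U_2F_jT),\qquad I(U_1U_2;O|F_jT)-R_2,\qquad\text{or}\qquad I(U_1;O|F_jT).
\]
In each case this is $J(O|F_jT)$, so (\ref{eq:new}) becomes (\ref{eq:iid}). \QED

\section{An Achievable Scheme for Linear Channels}\label{app:ach}

\subsection{Choice of the Auxiliary Variables}

Choose $\Omega'\le\im A_2$ with $(\im A_1+\Omega)\oplus\Omega'=\im A_1+\im A_2$. Put $\Omega^*=\Omega\oplus\Omega'$ and $\omega^*=\dim\Omega^*$. Then $\im A_1+\Omega^*$ has dimension $b$, and $\im A_1\cap\Omega^*=\im A_1\cap\Omega$. Consequently the cosets $S_1+\Omega^*$ and $\tilde S$ determine each other, and
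\begin{equation}\label{eq:dims}
b-\omega^*=\dim(\im A_1+\Omega)-\omega .
\end{equation}

Let $G_1=\mathcal X_1$ and $G_2=A_2^{-1}(\Omega^*)$. Let $T$ be constant and let $V=X$ be uniform on $G$. The space $G$ is a union of cosets of $\mathcal X_1\times K_2$, and $Z_0$ identifies the coset by Definition~\ref{def:reg}(ii). By Definition~\ref{def:reg}(i), the entropy of a linear function of $X$ given $Z_0$ is the same on every coset. Such entropies therefore have the same values as in Section~\ref{sec:lin}. In particular, $H(S_2|Z_0)=\omega$.

Put $\bar\omega=\gamma\omega+\bar\gamma\omega^*$. Fix $s\in[0,\bar\omega]$ and let $r=\bar\omega-s$. We use three families.
\begin{enumerate}
\item At rate $1-\alpha$, with $\Gamma=G$: $\psi(v_2)=(0,\mu v_2)$ and $\phi_0(v_1)=(\mu v_1,0)$, for $\mu\in\FF_p$.
\item At rate $r$, with $\Gamma=\FF_p$: $\psi=\ell A_2$ and $\phi_2=\ell A_1$, for linear functionals $\ell$ on $\mathcal S$.
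\item At rate $\dim G$, with $\Gamma=\FF_p$: $\phi_2=\ell A_1$, for functionals $\ell$ that vanish on $\Omega^*$.
\end{enumerate}
Then $c_j(L)=(1-\alpha)\dim L+c_j'(L)$, where $c_j'$ is the contribution of the last two families and is nondecreasing in $L$. Levels 0 and 1 coincide. With $e(O)=h_2(O)-h_0(O)$, the set (\ref{eq:new}) is
\begin{equation}\label{eq:e}
\Delta\big(e(\emptyset)-e(Y),\ e(Z)-e(Y)\big).
\end{equation}

Suppose that $O$ equals $O_0$ with probability $\theta$ and is erased otherwise. Up to the constant $(1-\alpha)\dim G$, the expression minimized in (\ref{eq:h}) is
\begin{equation}\label{eq:obj}
\theta H(V+L|O_0)+(\alpha-\theta)\dim(G/L)+c_j'(L).
\end{equation}
If $O_0$ is linear with kernel $K\le G$, then $H(V+L|O_0)=\dim K-\dim(K\cap L)$. If in addition $\theta\ge\alpha$, replacing $L$ by $L\cap K$ does not increase (\ref{eq:obj}). In that case the minimum may be taken over $L\le K$.

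\subsection{Analysis of the Receiver}

For $O=Y$ we have $\theta=\alpha$, so $h_0(Y)$ is attained at some $L$ on which $A_1v_1=-A_2v_2\in\Omega^*$. On this $L$ the third family vanishes, and in the second family $\phi_2(v_1)=-\psi(v_2)$. Thus $c_2(L)=c_0(L)$. Since $h_2\ge h_0$, we conclude that $e(Y)=0$.

\subsection{Analysis of Equivocation and Rate}

Let $O=Z$. If $\beta>\alpha$, then $Z_0$ is linear by assumption. For $L$ inside its kernel, $H(V+L|Z_0)-\dim(G/L)$ does not depend on $L$. Changing $\theta$ from $\beta$ to $\alpha$ then shifts both minima by the same amount. In all cases we may therefore compute $e(Z)$ with $\theta=\gamma$.

Put $\nu(L)=\gamma H(V+L|Z_0)+\bar\gamma\dim(G/L)$. This function is nonincreasing in $L$, and $\nu(G)=0$. Taking $L=G$ at level 0, where $c_0'(G)\le r$, gives
\begin{equation}\label{eq:eZ}
e(Z)\ge\min_L\{\nu(L)+c_2'(L)\}-r .
\end{equation}
Since $\nu(\{0\})\le\dim G$, we may assume that the third family vanishes on $L$, that is, $A_1v_1\in\Omega^*$ on $L$. Then $c_2'(L)=\rho r$, where $\rho\in\{0,1,2\}$ is the dimension of the span of the pairs $(\ell A_1v_1,\ell A_2v_2)$ over all $\ell$ and all $v\in L$.

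If $\rho=0$, both $A_1v_1$ and $A_2v_2$ vanish on $L$. If $\rho=1$, one fixed nontrivial combination of them vanishes on $L$. Hence $L\le\ker\Psi$ for a linear map $\Psi$ in the following table with the same value of $\rho$.
\[
\begin{array}{c|c|c|c}
\rho&\Psi(V)&\operatorname{rank}\Psi&\nu(\ker\Psi)\\\hline
0&(S_1,S_2)&a+\omega^*&d+\bar\omega\\
1&S_1&a&m_0\\
1&S_1+\lambda S_2,\ \lambda\in\FF_p\setminus\{0\}&b&m_\lambda\\
1&(S_1+\Omega^*,\,S_2)&b&m_\infty\\
2&S_1+\Omega^*&b-\omega^*&\sigma-\bar\omega
\end{array}
\]
The last column is $\gamma H(\Psi(V)|Z_0)+\bar\gamma\operatorname{rank}\Psi$. Substituting $\nu(L)\ge\nu(\ker\Psi)$ and $r=\bar\omega-s$ in (\ref{eq:eZ}) gives
\begin{equation}\label{eq:eZ2}
e(Z)\ge\min\Big\{d+s,\ \min_{\lambda\in\FF_p\cup\{\infty\}}m_\lambda,\ \sigma-s\Big\}.
\end{equation}
For $O=\emptyset$ the same argument applies with $\theta=0$, so that $\alpha\operatorname{rank}\Psi$ replaces the last column. Using $b\ge a$, $r\le\alpha\omega^*$ and (\ref{eq:dims}), we get
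\begin{equation}\label{eq:e0}
e(\emptyset)\ge\min\{\alpha(a+\omega^*)-r,\ \alpha a,\ \alpha(b-\omega^*)+r\}=\min\{\alpha a,\ \tau-s\}.
\end{equation}

Now let $(R_1,\Req)\in\mathcal P(\FF_p\cup\{\infty\})$, and choose $s=[\Req-d]^+$. This is admissible because $\Req\le m_\infty\le d+\bar\omega$. If $s>0$, the last two constraints of (\ref{eq:poly}) read $\Req\le\sigma-s$ and $R_1\le\tau-s$. If $s=0$, these two inequalities follow from $\Req\le d\le\sigma$ and $R_1\le\alpha a\le\tau$. By (\ref{eq:eZ2}) and (\ref{eq:e0}), the pair lies in (\ref{eq:e}). \QED

\section{The Converse for Linear Channels}\label{app:conv}

Fano's inequality gives
\begin{equation}\label{eq:fano}
NR_1\le I(W_1;Y^N)+o(N),\qquad N\Req\le I(W_1;Y^N)-I(W_1;Z^N)+o(N).
\end{equation}
Further erasures only decrease $I(W_1;Z^N)$, so we replace $\beta$ by $\gamma$. Both mutual informations depend only on the marginal channels. We may therefore couple the sets $\mathcal E$ and $\mathcal F$ of times that are unerased at the receiver and at the eavesdropper so that $\mathcal F\subseteq\mathcal E$. These sets are independent of the message and the inputs, with $\mathbb E|\mathcal F|=\gamma N$ and $\mathbb E|\mathcal E\setminus\mathcal F|=\bar\gamma N$.

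Fix the two sets, and write
\[
\bS_t=(S_{ti})_{i\in\mathcal E},\qquad \bY=\bS_1+\bS_2,\qquad \bZ=(Z_{0i})_{i\in\mathcal F},\qquad \Pi=(X_{2i}+K_2)_{i\in\mathcal F}.
\]
Let $\Omega_i=\Omega$ for $i\in\mathcal F$, and $\Omega_i=\im A_2$ for $i\in\mathcal E\setminus\mathcal F$. Put
\[
\tilde\bS=(S_{1i}+\Omega_i)_{i\in\mathcal E},\qquad w=\sum_{i\in\mathcal E}\dim\Omega_i,\qquad g=H(\bS_2|\Pi).
\]
By Definition~\ref{def:reg}(ii), $\Pi$ is a function of $\bZ$. Hence $H(\bS_2|\bZ)\le g$.

We bound $D_1=I(W_1;\bY)$ and $D_{\rm e}=D_1-I(W_1;\bZ)$. For any random variable $F$,
\begin{equation}\label{eq:basic}
I(W_1;F)-I(W_1;\bZ)\le I(W_1;F|\bZ)\le H(F|\bZ).
\end{equation}
Since $W_1\to\bS_1\to\bY$ is a Markov chain, (\ref{eq:basic}) gives
\begin{equation}\label{eq:c1}
D_1\le H(\bS_1),\qquad D_{\rm e}\le H(\bS_1|\bZ),\qquad D_{\rm e}\le H(\bY|\bZ).
\end{equation}
The last of these implies
\begin{equation}\label{eq:c2}
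D_{\rm e}\le H(\bS_2|\bZ)+H(\bS_1|\bS_2\bZ)\le g+H(\bS_1|\bS_2\bZ).
\end{equation}

The pair $(\tilde\bS,\Pi)$ confines $\bY$ to a coset of $\prod_i\Omega_i$, so $H(\bY|\tilde\bS\Pi)\le w$. Because the helper is independent of the sender,
\[
H(\bY|W_1\tilde\bS\Pi)\ge H(\bY|W_1\bS_1\Pi)=g,\qquad I(W_1;\tilde\bS\Pi)=I(W_1;\tilde\bS).
\]
Therefore $D_1\le I(W_1;\tilde\bS)+w-g$, and with (\ref{eq:basic}),
\begin{equation}\label{eq:c3}
D_1\le H(\tilde\bS)+w-g,\qquad D_{\rm e}\le H(\tilde\bS|\bZ)+w-g .
\end{equation}
We eliminate $g$ by using $H(\tilde\bS|\bZ)\le g+H(\tilde\bS|\bS_2\bZ)$, and by adding (\ref{eq:c2}) to each part of (\ref{eq:c3}). This gives
\begin{equation}\label{eq:c4}
\begin{aligned}
D_{\rm e}&\le w+H(\tilde\bS|\bS_2\bZ),\\
2D_{\rm e}&\le w+H(\tilde\bS|\bZ)+H(\bS_1|\bS_2\bZ),\\
D_1+D_{\rm e}&\le w+H(\tilde\bS)+H(\bS_1|\bS_2\bZ).
\end{aligned}
\end{equation}

Each entropy in (\ref{eq:c1}) and (\ref{eq:c4}) is at most the sum of its single-time versions. At a time in $\mathcal F$, a conditional term has the form $H(\Psi X|\Psi'X,Z_0)$ with $\Psi$ and $\Psi'$ linear. This is concave in the distribution of $X$. By Definition~\ref{def:reg}(i) it is unchanged when $X$ is translated, so the uniform distribution maximizes it. The unconditional terms are also maximized by uniform $X$. At a time in $\mathcal E\setminus\mathcal F$ we use
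\[
H(S_{1i})\le a,\qquad H(S_{1i}+S_{2i})\le b,\qquad \dim\Omega_i+H(S_{1i}+\Omega_i)\le b .
\]
After averaging over $(\mathcal E,\mathcal F)$ and dividing by $N$, the six right sides of (\ref{eq:c1}) and (\ref{eq:c4}) are at most
\[
\alpha a,\quad m_0,\quad m_1,\quad m_\infty,\quad \sigma+d,\quad \tau+d,
\]
in that order. With (\ref{eq:fano}), this proves $\Ccap\subseteq\mathcal P(\{0,1,\infty\})$. \QED

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\subsection{The Secrecy Capacity}

Let $T$ be constant, let $V=X$ be uniform on $\FF_2^2$, and let $\Gamma=\FF_2$. Use one family of rate $\frac12-\varepsilon$ in which $\psi=\phi_0$, and one of rate $\varepsilon$ in which $\psi=\phi_2$. In both, $\psi$ ranges over $\Hom(\FF_2,\FF_2)$. The five subgroups give the following values.
\[
\begin{array}{c|ccc|cc}
L&H(V+L)&H(V+L|Y)&H(V+L|Z)&c_0=c_1&c_2\\\hline
\{0\}&2&3/2-\varepsilon&1&0&0\\
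\langle(1,0)\rangle&1&1&3/4&1/2-\varepsilon&1/2\\
\langle(0,1)\rangle&1&1&3/4&1/2&1/2\\
\langle(1,1)\rangle&1&1/2-\varepsilon&1/2&1/2&1/2\\
\FF_2^2&0&0&0&1-\varepsilon&1
\end{array}
\]
Thus $h_0(O)=h_1(O)=1-\varepsilon$ for all three $O$, while $h_2(\emptyset)=h_2(Z)=1$ and $h_2(Y)=1-\varepsilon$. The set (\ref{eq:new}) is $\Delta(\varepsilon,\varepsilon)$.

For the converse, let the eavesdropper discard its observations of individual inputs. Couple the times at which it sees the sum to be a subset of the receiver's unerased times. The receiver then sees on average $N\varepsilon$ additional bits, so (\ref{eq:fano}) gives $\Req\le\varepsilon$.

\subsection{The Earlier Regions}

Assume $k4^k\varepsilon\le1$. We first show that, if $(U,X_1^k)$ is independent of $X_2^k$ and $U$ is independent of the channel's randomness, then
\begin{equation}\label{eq:ln}
I(U;Y^k)\le I(U;Z^k).
\end{equation}
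Let $\eta=I(U;X_1^k)$, and for $\mathcal E\subseteq\{1,\dots,k\}$ let
\[
f(\mathcal E)=I\big(U;(X_{1i}+X_{2i})_{i\in\mathcal E}\big).
\]
Then $f(\emptyset)=0$, and $0\le f\le\eta$ by data processing. Let $\mathcal E$ and $\mathcal F$ be the random sets of times at which the receiver and the eavesdropper see the sum. They can be coupled so that $\Pr\{\mathcal E\ne\mathcal F\}\le k\varepsilon$. Hence
\[
I(U;Y^k)=\mathbb Ef(\mathcal E)\le\mathbb Ef(\mathcal F)+k\varepsilon\eta .
\]
For every observation pattern the eavesdropper's information is at least $f(\mathcal F)$. With probability $4^{-k}$ it sees $X_1$ at all $k$ times. Its information is then $\eta$, although $\mathcal F=\emptyset$. Therefore
\[
I(U;Z^k)\ge\mathbb Ef(\mathcal F)+4^{-k}\eta,
\]
which proves (\ref{eq:ln}). The channel is symmetric in its inputs, so (\ref{eq:ln}) also holds when $(U,X_2^k)$ is independent of $X_1^k$.

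Now take any auxiliary variables as in Corollary~\ref{cor:iid} for the $k$-letter channel, and let $F=(Q_1,T)$. The variables of the two terminals are independent given $F$, given $(U_1,F)$, and given $(U_2,F)$. By (\ref{eq:ln}), each of
\[
I(U_1;O|F),\qquad I(U_1;O|U_2F),\qquad I(U_1U_2;O|F)=I(U_1;O|F)+I(U_2;O|U_1F)
\]
is at least as large for $O=Z^k$ as for $O=Y^k$. The function (\ref{eq:J}) is nondecreasing in these three quantities, so $J(Y^k|F)\le J(Z^k|F)$ for every $R_2$. Thus (\ref{eq:iid}) gives $\Req=0$. The same holds for $\mathcal C_B$, which is a special case of (\ref{eq:iid}), and for $\mathcal C_A$ by (\ref{eq:dom}). \QED

\end{document}
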